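# All shuffled sequences are predictable

Claude

*Autonomous unpublished manuscript*

## Abstract

V'yugin calls a data sequence predictable if some prediction algorithm with a short program loses on it little more than its predictive complexity. He showed that non-predictable sequences exist but have small *a priori* probability. We show that no assumption on the origin of the data is needed once their order is randomized, even locally. Cut any sequence of $n$ labelled examples into segments of length $q$ and shuffle each segment. With high probability some $\alpha$-bit algorithm, required to halt only on the data it receives, comes within $O(\min\{n,n^2/(q\alpha)\})$ of the predictive complexity of the result. One algorithm does this for all proper mixable loss functions at once. The bound is optimal to within a constant factor. It holds for $\alpha$ up to $n/\sqrt q$, apart from powers of $\log 2q$, and beyond this threshold the excess loss vanishes. In particular, $O(1/\varepsilon)$ bits suffice for excess loss $\varepsilon$ per example on a large sample from any i.i.d. source, computable or not, and for some sources this many are necessary.

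## 1 Introduction

Very different learning algorithms often reach about the same accuracy on a given data set. V'yugin [16] proposed an explanation: the data have a predictive complexity, which no simple algorithm can beat by much, and good algorithms come close to it. This requires that predictive complexity be attainable by a simple algorithm. He constructed sequences for which it is not, and proved that a probabilistic machine rarely produces one. The latter bound carries a factor exponential in the length of the machine's program. It is therefore informative only when the predictor may be about as complex as the source of the data.

In this paper the data are arbitrary. We assume only that their order has been randomized, as is usual in machine learning. If $n$ examples are shuffled within segments of length $q$, we prove that the worst-case excess of the best $\alpha$-bit algorithm over predictive complexity has the order

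$$\Gamma=\min\Big\{n,\ \frac{n^2}{q\alpha}\Big\}.\tag{1}$$

Three cases show what this means.

- For $q=n$, which covers all i.i.d. sources, the excess is of order $n/\alpha$. The program length needed for a given excess per example depends neither on the source nor on $n$.
- If $q$ is a large constant, programs of $\varepsilon n$ bits have no excess loss at all, where $\varepsilon\to0$ as $q\to\infty$.
- For $q=1$, that is, without shuffling, the excess can be linear in $n$ even for programs of linear length.

Our setting also differs from [16] in that labels come with objects, and an algorithm need not halt on data other than those it is given. The second change is necessary: for total algorithms the excess stays linear after any of our shuffles.

Work related to [16] has described the possible degrees of non-predictability in the log-loss game [12] and sharpened the bounds on the *a priori* probability of non-stochastic objects [11], [14]. The closest positive results we know concern binary strings. Milovanov [8] showed that a maximally non-stochastic string of complexity $k$ can be restored from any $k$ of its bits with logarithmic advice. Durand and Vereshchagin [5] showed that a simple rule choosing its own reading order finds a biased subsequence in every sufficiently compressible string. Here the predictor has no control over the order and must attain the optimal loss on all data.

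We use several known ideas. Learning from one part of the data how long to wait on another is due to An. Muchnik [9], and the case $q=1$ of our lower bound is a finite relative of his compressible sequences that defeat partial betting strategies. Testing the rules of an on-line predictor on later examples is standard [3]. Our averaging of two rules is a variant of Audibert's method [1]. The passage from log-loss to other loss functions is Vovk's [13].

Sections 2 and 3 contain the definitions. Section 4 states the lower bound, and Section 5 the upper bound and its consequences. The proofs are in Section 6, with auxiliary facts in the Appendix.

## 2 Predictive complexity

An *example* is a pair $z=(u,y)$, where the *object* $u$ is a binary string and the *label* $y$ is 0 or 1. For a sequence of examples $Z=z_1\ldots z_n$ we write $Z^t=z_1\ldots z_t$. The empty sequence is $\Box$, $\log$ is the binary logarithm, and $K$ is prefix Kolmogorov complexity [7].

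A *game* is given by a loss function $\lambda(y,p)$, $p\in[0,1]$, with the following properties.

- (i) The functions $e^{-\lambda(y,\cdot)}$ are computable and monotone, $\lambda(0,0)=\lambda(1,1)=0$, and $0<\lambda(y,p)<\infty$ for $0<p<1$.
- (ii) $\lambda$ is *proper*: the expected loss $(1-p)\lambda(0,p')+p\lambda(1,p')$ is minimal at $p'=p$. This minimum is the *entropy* $H(p)$.
- (iii) $\lambda$ is *$\eta$-mixable* for some rational $\eta>0$: for all $p,p',\theta\in[0,1]$ there is $p''$ such that $e^{-\eta\lambda(y,p'')}\ge(1-\theta)e^{-\eta\lambda(y,p)}+\theta e^{-\eta\lambda(y,p')}$ for both $y$.

The main examples are the square loss $(y-p)^2$ and the log-loss, which is $-\log p$ for $y=1$ and $-\log(1-p)$ for $y=0$. Constants, including those in $O(\cdot)$, depend only on the game.

A *strategy* is a program $S$ which, given past examples $\sigma$ and a new object $u$, either outputs a rational forecast $S(\sigma,u)\in[0,1]$ or is undefined. Its loss is

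$$\mathrm{Loss}_S(Z)=\sum_{t=1}^n\lambda\big(y_t,S(Z^{t-1},u_t)\big),$$

and this is $\infty$ if one of the forecasts is undefined. A forecast $p$ is read as the guess 1 if $p\ge\frac12$ and as the guess 0 otherwise. A wrong guess is an *error*. Every error costs at least $\lambda_*=\min_y\lambda(y,\frac12)>0$.

A *measure of predictive complexity* is a function $L$ on finite sequences of examples, with values in $[0,\infty]$ and semicomputable from above, such that $L(\Box)=0$ and for all $\sigma,u$ there is $p$ with

$$L(\sigma(u,y))\ge L(\sigma)+\lambda(y,p),\qquad y=0,1.\tag{2}$$

The aggregating construction [15], [16] (for the version with objects see [13]) gives such a measure $KG$, the *predictive complexity*, with

$$KG(\sigma)\le L(\sigma)+c_\eta K(L)+O(1),\qquad c_\eta=(\eta\log e)^{-1},\tag{3}$$

for every such $L$. In particular, (3) applies to $L=\mathrm{Loss}_S$ for every strategy $S$.

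In the log-loss game we write $\mathrm{Loss}^{\log}_S$ for the loss and $KL=-\log M$ for the complexity. Call $Q\ge0$ a *semimeasure* if $Q(\Box)\le1$ and $Q(\sigma(u,0))+Q(\sigma(u,1))\le Q(\sigma)$ for all $\sigma,u$. Then $M$ is the on-line *a priori* semimeasure of [4], and (3) says that

$$M\ge2^{-K(Q)-O(1)}Q\tag{4}$$

for every semimeasure $Q$ semicomputable from below.

## 3 Shuffled sequences

Throughout, $q$ divides $n$ and $r=n/q$. Let $D$ be any sequence of $n$ examples. Cut it into $r$ consecutive *segments* of length $q$, and permute each segment uniformly at random, independently of the others. The resulting random sequence $Z$ is the *$q$-shuffle* of $D$.

An $n$-shuffle does not change the distribution of an i.i.d. sample. So whatever holds with high probability for the $n$-shuffle of every $D$ also holds for samples from every i.i.d. source, and more generally from every exchangeable source. In the same way, $q$-shuffles cover independent examples whose distribution changes arbitrarily every $q$ steps.

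Shuffling need not destroy the regularities in the data, because each label moves together with its object. For instance, let $D=(1,x_1)\ldots(n,x_n)$ for a binary string $x$. A strategy that knows $x$ has zero loss in every order, so

$$KG(Z)\le c_\eta K(x)+O(1).\tag{5}$$

## 4 Predictable and non-predictable sequences

Let $\alpha$ be a positive integer. Following the length-conditional version of the definition in [16], we call a sequence $Z$ of length $n$ *$(\alpha,\gamma)$-predictable* if some strategy $S$ satisfies

$$K(S|n)\le\alpha,\qquad \mathrm{Loss}_S(Z)-KG(Z)\le\gamma.$$

Thus $S$ may depend on $Z$, but it must come from a list of at most $2^\alpha$ programs fixed before the data are seen. Recall that $\Gamma$ is defined by (1).

**Theorem 1** *For every game there is a constant $c$ such that the following hold whenever $c\le\alpha\le n/(c\sqrt q)$.*

- *(a) There is a sequence of $n$ examples whose $q$-shuffle, with probability at least $0.99$, is not $(\alpha,\Gamma/c)$-predictable.*
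- *(b) For $q=n$ the same is true of an i.i.d. sample of size $n$ from some distribution with finite support.*
- *(c) There is a sequence of $n$ examples whose $q$-shuffle $Z$, with probability at least $0.99$, satisfies $\mathrm{Loss}_S(Z)-KG(Z)\ge n/c$ for all total strategies $S$ with $K(S|n)\le\alpha$.*

Part (c) adapts Theorem 1 of [16] to shuffles, and explains why we allow partial strategies.

## 5 All shuffled sequences are predictable

Our main result is that the lower bound of Theorem 1(a) can be matched on all data.

**Theorem 2** *There is an absolute constant $c_0$ with the following property. Let*

$$c_0\le\alpha\le\frac{n}{\sqrt q\,\log^2(2q)},$$

*and let $Z$ be the $q$-shuffle of an arbitrary sequence of $n$ examples. With probability at least $1-1/n$ there is a strategy $S$ with $K(S|n)\le\alpha$ such that, for every game and every $t\le n$,*

$$\big|\mathrm{Loss}_S(Z^t)-KG(Z^t)\big|=O(\Gamma).\tag{6}$$

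To combine the two theorems, let $\gamma(n,q,\alpha)$ be the infimum of all $\gamma\ge0$ such that the $q$-shuffle of every sequence of length $n$ is $(\alpha,\gamma)$-predictable with probability at least $\frac12$.

**Corollary 1** *For every game there is a constant $c$ such that*

$$\Gamma/c\le\gamma(n,q,\alpha)\le c\,\Gamma\qquad\text{for}\quad c\le\alpha\le\frac{n}{c\sqrt q\,\log^2(2q)}.$$

*Moreover, $\gamma(n,q,\alpha)>0$ for $c\le\alpha\le n/(c\sqrt q)$, and $\gamma(n,q,\alpha)=0$ for $\alpha\ge cn\log^3(2q)/\sqrt q$.*

Classification algorithms are usually compared by the number of errors $\mathrm{Err}_S(Z)$, which is not a mixable loss. The strategy of Theorem 2 is nearly unbeatable in this sense too. Its forecasts also determine the predictive complexity in all bounded games.

**Corollary 2** *Let $Z$ and $S$ be as in Theorem 2, and let $p_1,\ldots,p_n$ be the forecasts of $S$ on $Z$.*

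- *(a) Every strategy $R$ defined along $Z$ satisfies $\mathrm{Err}_S(Z)\le\mathrm{Err}_R(Z)+O\big(\sqrt{n(\Gamma+K(R))}\big)$.*
- *(b) In every game with bounded loss, $KG(Z)=\sum_{t=1}^nH(p_t)+O(\sqrt{n\Gamma})$.*

As in [16], we give no bound on running time. Two questions remain open. Can the powers of $\log 2q$ be removed from Corollary 1? And does Theorem 1(a) hold in its full range with objects of length $O(\log n)$? The objects we use have length polynomial in $n$.

## 6 Proofs

### 6.1 Proof of Theorem 1

We make a new regularity become visible in each of $16\alpha$ successive windows of time. A strategy that waits to discover it may wait forever, and a strategy that does not wait may miss it. Put $J=16\alpha$.

**Lemma 1** *Let $V_1,\ldots,V_J$ be disjoint nonempty intervals ("windows") in $\{1,\ldots,n\}$, numbered from left to right. Let $I_1,\ldots,I_J$ be disjoint subsets of $\{1,\ldots,n'\}$, and let $\pi:\{1,\ldots,n\}\to\{1,\ldots,n'\}$ be a random injection with rational probabilities. Assume that $n$, $n'$, these sets and the distribution of $\pi$ have joint complexity $O(\log n)$.*

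*Call a step $t\in V_j$ marked if $\pi(t)\in I_j$. Suppose that, with probability at least $1-\delta$, at most $\alpha$ windows have fewer than $N$ marked steps. Then there are distinct examples $w_1,\ldots,w_{n'}$ such that, with probability at least $1-\delta-2^{-\alpha}$, the sequence $Z=w_{\pi(1)}\ldots w_{\pi(n)}$ satisfies*

$$\mathrm{Loss}_S(Z)-KG(Z)\ge\lambda_*\alpha N/2-O(\alpha+\log n)\tag{7}$$

*for all $S$ with $K(S|n)\le\alpha$.*

*Proof.* We first construct random examples, using Shamir's secret sharing [10]. Identify the field of $2^{n'}$ elements with the strings of length $n'$, and fix distinct nonzero elements $\omega_1,\ldots,\omega_{n'}$. Let $t_j=\min V_j-1$. Let $\varphi_1,\ldots,\varphi_J$ be independent polynomials over this field, with $\varphi_j$ uniform among those of degree at most $t_j$. Given bits $v_i$, define $w_i=(u_i,y_i)$ by

$$u_i=(i,\varphi_1(\omega_i),\ldots,\varphi_J(\omega_i)),\qquad y_i=v_i\oplus(\text{bit } i\text{ of }\varphi_j(0))\quad\text{for } i\in I_j.$$

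Outside the sets $I_j$ put $y_i=0$. This construction has two properties.

- (A) The distribution of the first $t_j$ examples of $Z$ does not depend on the bits $v_i$ with $i\in I_j\cup\dots\cup I_J$. Indeed, for $k\ge j$ the value $\varphi_k(0)$ is uniform and independent of the values of $\varphi_k$ at any $t_j$ nonzero points.
- (B) At a marked step of $V_j$, the label can be computed from the objects seen so far and the bits $v_i$, $i\in I_j$. Indeed, counting the current object, at least $t_j+1$ values of $\varphi_j$ are known.

A *plan* is a list $(a_1,\ldots,a_j)$, where each $a_k$ is either an assignment of the bits $v_i$, $i\in I_k$, or the symbol $*$. In the first case window $k$ is *active*. A plan defines a distribution of $Z$: all unassigned bits are fair coins, and these coins, the polynomials and $\pi$ are independent.

A strategy *fails* in a window if it errs on at least half of the marked steps there. Put $W_j(S)=0$ if $S$ is undefined at some step up to the end of $V_j$. Otherwise put $W_j(S)=2^{-F}$, where $F$ is the number of active windows among the first $j$ in which $S$ fails. Let $W_0(S)=1$ and

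$$\Phi_j=\sum_{K(S|n)\le\alpha}\mathbf E\,W_j(S).$$

The objects show which steps are marked. So by (A), extending a plan of length $j$ does not change $\Phi_j$.

We build a plan with $\Phi_j\le2^\alpha(5/6)^j$ for all $j$. This holds for $j=0$. Suppose $a_1,\ldots,a_{j-1}$ have been chosen, and put $\beta=2^\alpha(5/6)^{j-1}$. If the choice $a_j=*$ gives $\Phi_j\le5\beta/6$, we make it. Otherwise consider, for each choice $a_j=a$,

$$\Psi(a)=\sum_{K(S|n)\le\alpha}\mathbf E\big[W_{j-1}(S);\ S\text{ is defined up to the end of }V_j\text{ and fails in }V_j\big].$$

For $a=*$, given $\pi$, each marked label in $V_j$ is a fair coin independent of all that the strategy has seen. Hence, given $\pi$ and the examples before $V_j$, the probability that $S$ is defined throughout $V_j$ and does not fail is at most $\frac12$. It follows that

$$\Psi(*)>5\beta/6-\beta/2=\beta/3.$$

Now $\Psi(*)$ is the average of $\Psi(a)$ over all assignments $a$, and these numbers are uniformly semicomputable from below. So a search finds an assignment $a$ with $\Psi(a)>\beta/3$. Taking $a_j=a$ gives $\Phi_j\le\Phi_{j-1}-\Psi(a)/2\le5\beta/6$.

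To reproduce the whole plan it suffices to know which windows are active. Its complexity is therefore at most $J+O(\log n)$.

Since $(5/6)^{16}<2^{-4}$, we have $\Phi_J\le2^{-3\alpha}$. By Markov's inequality, with probability at least $1-2^{-\alpha}$ every $S$ with $K(S|n)\le\alpha$ has $W_J(S)<2^{-2\alpha}$. The examples $w_i$ are independent of $\pi$, so we can fix them in such a way that this still holds with probability at least $1-2^{-\alpha}$ over $\pi$.

Suppose that this event occurs and that at most $\alpha$ windows have fewer than $N$ marked steps. Let $K(S|n)\le\alpha$ and $\mathrm{Loss}_S(Z)<\infty$. Then $S$ fails in more than $2\alpha$ active windows, so it makes at least $\alpha N/2$ errors on marked steps of active windows. Let $S'$ output the exact label on all such marked steps, using (B) and the plan, and copy $S$ elsewhere. Then

$$K(S')=O(\alpha+\log n),\qquad\mathrm{Loss}_{S'}(Z)\le\mathrm{Loss}_S(Z)-\lambda_*\alpha N/2,$$

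and (7) follows from (3). $\square$

*Part (a).* Let $n'=n$, let $\pi$ be the permutation of the $q$-shuffle, and let $I_j=V_j$.

If $J\le r$, let each window consist of $\lfloor r/J\rfloor$ whole segments. All its steps are marked, so Lemma 1 applies with $N=n/(2J)$ and $\delta=0$. The right side of (7) is $\lambda_*n/64-O(\alpha+\log n)$. For large $c$ this exceeds $n/c$, because $c\le\alpha\le n/c$.

If $J>r$, put $m=\lceil J/r\rceil\le32\alpha q/n\le q$ and $b=\lfloor q/m\rfloor$. Each segment has room for $m$ windows of length $b$, and we choose $J$ such windows in all. The number of marked steps in a window is hypergeometric with mean $\mu=b^2/q\ge q/(4m^2)$. Thus

$$\mu\ge\frac{n^2}{4096\,q\alpha^2}\ge\frac{c^2}{4096}.\tag{8}$$

Its variance is at most $\mu$, so it is below $\mu/2$ with probability at most $4/\mu$. By Markov's inequality, Lemma 1 applies with $N=\mu/2$ and $\delta=64/\mu$. The right side of (7) is $\lambda_*\alpha\mu/4-O(\alpha+\log n)$, and

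$$\alpha\mu\ge\frac{n^2}{4096\,q\alpha}\ge\frac{c\sqrt n}{4096}.$$

For large $c$ the right side of (7) therefore exceeds $\lambda_*\alpha\mu/8>\Gamma/c$. In both cases $\delta+2^{-\alpha}<0.005$ for large $c$.

*Part (b).* Let $n'=Jn^3$ and $|I_j|=n^3$. Let the windows have length $\lfloor n/J\rfloor$, and let $\pi$ be a uniform injection. The number of marked steps in a window is hypergeometric with mean $\mu=\lfloor n/J\rfloor/J$, which satisfies (8) for $q=n$. So the last argument applies. An i.i.d. sample of size $n$ from the uniform distribution on $w_1,\ldots,w_{n'}$ has a repetition with probability less than $1/n$. Given that it has none, it is distributed as $Z$.

*Part (c).* Use the objects $1,\ldots,n$. Consider the strategies with $K(S|n)\le\alpha$ that are defined on all inputs with these objects and with fewer than $n$ past examples. Their set is enumerable, so it can be computed from $n$, $\alpha$ and its size. For uniformly random labels, in any order, the probability that one of them makes fewer than $n/4$ errors is at most $2^\alpha e^{-n/8}\le0.01$. Hence for some labelling $x$ this event has probability at most $0.01$ over the shuffle. The first such $x$ has $K(x)=O(\alpha+\log n)$. By (5), with probability at least $0.99$ every such strategy has excess loss at least $\lambda_*n/4-O(\alpha+\log n)\ge n/c$. $\square$

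### 6.2 Proof of Theorem 2

Approximating $M$ for long enough gives optimal forecasts, but a strategy cannot know how long to wait. Within a shuffled segment, the most recent examples are a fair test of how a forecasting rule will do on the remaining ones. The program will only say how large an improvement on this test to wait for. The improvements have a bounded sum, so this takes few bits.

We construct a strategy with forecasts in $(0,1)$ and $K(S|n)\le\alpha$ such that

$$\mathrm{Loss}^{\log}_S(Z)\le KL(Z)+O(\Gamma).\tag{9}$$

The other games are treated at the end.

Put $m=\lfloor\alpha/(20r)\rfloor$, and let $m_0$ be a large absolute constant. If $m<m_0$, then $\Gamma\ge n/(20m_0)$ and the constant forecast $\frac12$ satisfies (9). So let $m\ge m_0$, and put

$$b=\lfloor q/m\rfloor,\qquad\Delta=b/m,\qquad B=\ln q,\qquad\kappa=\frac1{9B},\qquad\xi=324B^2.$$

Since $m_0\le m\le\sqrt q/\log^2(2q)$, the number $q$ is large, and

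$$B\ge4,\qquad\Delta\ge4\xi,\qquad b\ge\max\{m,\ 6\sqrt q\,B^{3/2}\}.\tag{10}$$

Fix a segment and condition on the sequence $\sigma$ of examples before it. Write $\rho=z_1\ldots z_q$ for the shuffled segment. Let $\mathbf E_s$ denote the average of a function over the examples $z_{s+1},\ldots,z_q$. Given the first $s$ draws, this is its expected value on any later example of the segment.

**Candidate rules.** Let $l=\lfloor KL(\sigma)/q\rfloor+1$, so that $2^{-lq}<M(\sigma)\le2^{-(l-1)q}$. For sequences $\nu$ of length $|\nu|\le q$ put

$$Q(\nu)=M(\sigma\nu)+2^{-lq-|\nu|}.$$

Then $Q(\Box)\le2M(\sigma)$ and $Q(\nu(u,0))+Q(\nu(u,1))\le Q(\nu)$.

Fix computable nonnegative rational approximations $M_\tau$ that increase to $M$. Define $Q_\tau$ by replacing $M$ with $M_\tau$ and rounding the sum down to an integer power of $1+1/q$. Before rounding, all values lie between $2^{-(l+1)q}$ and $2^{1-(l-1)q}$. So the non-decreasing sequence $Q_\tau(\nu)$ takes at most $3q^2$ values, and its final value lies between $Q(\nu)/(1+1/q)$ and $Q(\nu)$.

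A *rule* is a function $h(u,y)$ with rational values in $[1/q,1-1/q]$ and $h(u,0)+h(u,1)=1$. Its forecast for $u$ is $h(u,1)$. For $s<q$ define the rules

$$h_{s,\tau}(u,y)=\frac1q+\Big(1-\frac2q\Big)\frac{Q_\tau(\rho^s(u,y))}{Q_\tau(\rho^s(u,0))+Q_\tau(\rho^s(u,1))}.$$

They are computable from $q,l,\tau$ and $\sigma\rho^s$. For fixed $s$ they have at most $1+2q\cdot3q^2\le q^4$ different restrictions to the objects of the segment, and the restriction is eventually constant in $\tau$. Call the final one $h_s$. We have

$$h_s(z_{s+1})\ge\frac{1-2/q}{1+1/q}\cdot\frac{Q(\rho^{s+1})}{Q(\rho^s)}.$$

Since $Q(\rho^t)\ge M(\sigma\rho)$, it follows that for every $t\le q$

$$-\sum_{s<t}\ln h_s(z_{s+1})\le\ln\frac{M(\sigma)}{M(\sigma\rho)}+O(1).\tag{11}$$

**The strategy on one segment.** For $j\le m$ let $V_j=\{(j-1)b+1,\ldots,jb\}$ be the $j$th *block*. We define rules $f_1,\ldots,f_{m+1}$, starting from $f_1=f_2=\frac12$.

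Let $j\le m-1$. The *candidates* of block $j$ are the rules $h=h_{s,\tau}$ with $s+1\in V_j$. The *gain* of a candidate is the function $d=\ln(h/f_j)$, which satisfies $|d|\le B$. Its *score* is measured on the next block:

$$\mathrm{score}(h)=\sum_{t\in V_{j+1}}\big(d(z_t)+\kappa d(z_t)^2\big).$$

Let $k_j$ be the largest positive integer $k$ such that some candidate has score greater than $k\Delta$. Let $k_j=0$ if there is no such integer.

- If $k_j=0$, put $f_{j+2}=f_j$.
- If $k_j>0$, approximate the scores of all candidates in parallel, in a fixed way, until some $h$ is found with $\mathrm{score}(h)>k_j\Delta$. Put $f_{j+2}=(f_j+h)/2$.

The strategy uses $f_j$ on block $j$ for $j\le m-1$. It forecasts $\frac12$ on the remaining steps, of which there are at most $2b$.

The rule $f_j$ is determined by the examples before block $j$. It can be computed from them if $q$, $m$, $l$ and the numbers $k_i$ are given. With the correct numbers, every search ends.

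**Good segments.** Call the segment *good* if the following two conditions hold. First, for all $j\le m-1$, every candidate $h=h_{s,\tau}$ of block $j$, with gain $d$, satisfies

$$b\,\mathbf E_sd-\xi\ \le\ \mathrm{score}(h)\ \le\ \sum_{t\in V_m}\big(d(z_t)+3\kappa d(z_t)^2\big)+2\xi.\tag{12}$$

Second, the gains $d_s$ of the final rules $h_s$ satisfy

$$\sum_{s<(m-1)b}\big(d_s(z_{s+1})-\mathbf E_sd_s\big)\le b.\tag{13}$$

We claim that the segment is good with probability at least $1-q^{-3}$.

Fix $s$ and condition on the first $s$ draws. Then $f_j$ is fixed, and so are the at most $q^4$ possible gains, as functions on the examples of the segment. Each of the blocks $V_{j+1}$ and $V_m$ is a sample of size $b$ without replacement from the remaining examples. Apply Lemma 2 of the Appendix to $d+\kappa d^2$ on $V_{j+1}$ and to $d+3\kappa d^2$ on $V_m$. Except with probability $4q^{-9}$, we obtain

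$$b\,\mathbf E_sd-\xi\le\mathrm{score}(h)\le b\,\mathbf E_s(d+2\kappa d^2)+\xi\le\sum_{t\in V_m}\big(d(z_t)+3\kappa d(z_t)^2\big)+2\xi.$$

Summing over $s$ and the gains, we see that (12) fails with probability at most $4q^{-4}$.

The terms in (13) are martingale differences bounded by $2B$. By Azuma's inequality [2] and (10), inequality (13) fails with probability at most $\exp(-b^2/(8qB^2))\le q^{-4}$. This proves the claim.

**On a good segment the numbers $k_j$ are small.** We follow the loss of the rules $f_j$ on the last block,

$$\Lambda_j=-\sum_{t\in V_m}\ln f_j(z_t)\ge0.$$

Suppose $k_j>0$, and let $d$ be the gain of the candidate that was found. Then $f_{j+2}/f_j=(1+e^d)/2$. By (12) and Lemma 3 of the Appendix,

$$k_j\Delta<2(\Lambda_j-\Lambda_{j+2})+2\xi.$$

Since $2\xi\le\Delta/2$, this gives $\Lambda_j-\Lambda_{j+2}\ge k_j\Delta/4$. The last inequality also holds when $k_j=0$. The sum over $j$ telescopes, and $\Lambda_1=\Lambda_2=b\ln2$. Hence

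$$\sum_{j=1}^{m-1}k_j\le\frac{8b\ln2}{\Delta}<6m.\tag{14}$$

**On a good segment the loss is small.** Let $s+1\in V_j$ with $j\le m-1$. By the choice of $k_j$, the score of $h_s$ is at most $(k_j+1)\Delta$. So (12) gives $b\,\mathbf E_sd_s\le(k_j+2)\Delta$. Summing over $s$ and using (13) and (14), we get

$$\sum_{s<(m-1)b}d_s(z_{s+1})\le\sum_{j=1}^{m-1}(k_j+2)\Delta+b\le9b.$$

The left side is the excess loss of our strategy over the rules $h_s$, in natural logarithms. Adding (11) and the cost of the remaining steps, we find that the log-loss of the strategy on a good segment is at most

$$KL(\sigma\rho)-KL(\sigma)+O(q/m).\tag{15}$$

**Joining the segments.** The program of $S$ contains, for each segment, the number $l$ and the numbers $k_1,\ldots,k_{m-1}$. For a segment that is not good we write zeros instead of the $k_j$. On such a segment $S$ forecasts $\frac12$ and loses $q$.

The numbers $l$ do not decrease from one segment to the next. They do not exceed $r+O(1)$, because $KL(\sigma)\le|\sigma|+O(1)$. Write their increments and all the $k_j$ in unary. Use two kinds of separators, one within a segment and one between segments, and an end mark. By (14) this takes at most $8mr+O(1)$ symbols of a four-letter alphabet. Given $n$, the text also determines $r$, $q$ and $m$. Thus, for large $c_0$,

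$$K(S|n)\le16mr+O(1)\le\alpha.$$

Whatever the earlier segments are, each segment fails to be good with probability at most $q^{-3}$. Put $k=\lceil r/m\rceil$. The probability that at least $k$ segments are not good is at most

$$\binom rkq^{-3k}\le(em/q^3)^k\le q^{-2k}\le1/n,$$

where the last step uses $n\le qmk\le q^2k$. Otherwise fewer than $r/m$ segments are not good, and together they cost at most $n/m$. The increments of $KL$ are nonnegative, so summing (15) gives $\mathrm{Loss}^{\log}_S(Z)\le KL(Z)+O(n/m)$. This is (9).

**Other games and prefixes.** Since $\alpha\le n/\sqrt q$, we have $\Gamma\ge n/\sqrt q\ge\max\{\alpha,\sqrt n\}$. Hence $K(S)+\log n=O(\Gamma)$, and (3) gives $KG(Z^t)\le\mathrm{Loss}_S(Z^t)+O(\Gamma)$.

For the reverse inequality, fix the game and $t$. On sequences along which $S$ is defined, put

$$T(\sigma)=\exp\big(\eta(\mathrm{Loss}_S(\sigma^t)-KG(\sigma^t))\big),$$

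where $\sigma^t=\sigma$ if $|\sigma|<t$. By (2) and Lemma 5, this is a test for $S$ in the sense of Section A.2. Lemma 4 and (9) give $\log T(Z)=O(\Gamma)$, which proves (6). $\square$

### 6.3 Proofs of the corollaries

In Corollary 1 only the last claim needs an argument. It is trivial for bounded $n$, because the program can list the labels. For large $n$, apply Theorem 2 with the largest admissible $\alpha$. With probability at least $1-1/n$ we get a strategy $S$ with $K(S|n)\le n/\sqrt q$ and excess loss at most $g=c'n\log^2(2q)/\sqrt q$, for a constant $c'\ge\lambda_*$.

Let $t$ be the first step with $\mathrm{Loss}_S(Z^t)\ge g$, and let $t=n$ if there is none. List the steps up to $t$ at which $S$ errs, followed by $t$. The list has at most $k=g/\lambda_*+2$ entries. Coding their differences takes $O(k\log(2+n/k))=O(g\log2q)$ bits. Given this list and $S$, a strategy can output the exact labels up to step $t$ and follow $S$ afterwards. Its loss is at most $\max\{0,\mathrm{Loss}_S(Z)-g\}\le KG(Z)$. $\square$

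For Corollary 2, suppose that $X_t\in[-1,1]$ is computed from $Z^t$ by a program of complexity at most $k$. Suppose also that $X_t$ has nonpositive mean when $y_t$ is drawn according to the forecast $p_t$. By Hoeffding's lemma [6], $\exp(\theta\sum_{s\le t}X_s-t\theta^2/2)$ is a test for $S$ for every rational $\theta>0$. We give it the value 0 where one of the $X_s$ is undefined. If $\Gamma+k\le n$, take for $\theta$ a power of 2 within a factor 2 of $\sqrt{(\Gamma+k)/n}$. Then Lemma 4 and (9) give

$$\sum_{t\le n}X_t\le O\big(\sqrt{n(\Gamma+k)}\big).$$

If $\Gamma+k>n$, this bound is trivial.

For (a), let $X_t$ be the error indicator of $S$ minus that of $R$. Its mean is nonpositive because $S$ guesses a label of largest forecast probability. For (b), take $X_t=\pm(\lambda(y_t,p_t)-H(p_t))/C$, where $C$ is an integer bound on $\lambda$, and use (6). $\square$

## A Appendix

### A.1 Two inequalities

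Here $B=\ln q\ge4$, $\kappa=1/(9B)$ and $\xi=324B^2$, as in Section 6.2.

**Lemma 2** *Let $d$ be a function on a finite population with $|d|\le B$, and let $\mathbf E$ be the population average. Let $\psi$ be $d+\kappa d^2$ or $d+3\kappa d^2$, and let $\Sigma$ be the sum of $\psi$ over a sample of size $b$ drawn without replacement. With probability at least $1-2q^{-9}$,*

$$|\Sigma-b\,\mathbf E\psi|\le\kappa b\,\mathbf Ed^2+\xi.$$

*Proof.* Put $\theta=\kappa/4$. Since $|\psi|\le2|d|$, we have $|\theta\psi|\le1$ and $\theta\psi^2\le\kappa d^2$. By Theorem 4 of [6], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Using $e^x\le1+x+x^2$ for $|x|\le1$, we bound the expectation of $e^{\pm\theta\Sigma}$ by

$$(\mathbf Ee^{\pm\theta\psi})^b\le\exp\big(\pm\theta b\,\mathbf E\psi+\theta\kappa b\,\mathbf Ed^2\big).$$

By Markov's inequality, each of the two deviations has probability at most $e^{-\theta\xi}=q^{-9}$. $\square$

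**Lemma 3** *If $|d|\le B$, then $d+3\kappa d^2\le2\ln\frac{1+e^d}2$.*

*Proof.* The right side equals $d+2\ln\cosh(d/2)$. For $x\ge0$ we have $\tanh x=1-2/(e^{2x}+1)\ge x/(1+x)$. Integrating gives $\ln\cosh x\ge x^2/(2+2x)$. Therefore $2\ln\cosh(d/2)\ge d^2/(4+2B)\ge d^2/(3B)=3\kappa d^2$. $\square$

### A.2 From log-loss to other games

The next two lemmas are the argument of Theorem 1 in [13], written for partial strategies.

Let $S$ be a strategy with forecasts in $(0,1)$. A *test* for $S$ is a function $T\ge0$, semicomputable from below, such that $T(\Box)\le1$ and

$$(1-p)\,T(\sigma(u,0))+p\,T(\sigma(u,1))\le T(\sigma)$$

whenever $p=S(\sigma,u)$ is defined. We put $T=0$ on sequences along which $S$ is not defined.

**Lemma 4** *Every test $T$ for $S$ satisfies*

$$\log T(Z)\le\mathrm{Loss}^{\log}_S(Z)-KL(Z)+K(S,T)+O(1).$$

*Proof.* The function $T\cdot2^{-\mathrm{Loss}_S^{\log}}$ is a semimeasure semicomputable from below. Apply (4). $\square$

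**Lemma 5** *In every game, for $0<p<1$ and $p'\in[0,1]$, the numbers $g_y=e^{\eta(\lambda(y,p)-\lambda(y,p'))}$ satisfy $(1-p)g_0+pg_1\le1$.*

*Proof.* By mixability, for $0<\theta<1$ there is $p''$ with $\lambda(y,p'')\le\lambda(y,p)-\eta^{-1}\ln(1-\theta+\theta g_y)$ for both $y$. Since $\lambda$ is proper,

$$(1-p)\ln(1-\theta+\theta g_0)+p\ln(1-\theta+\theta g_1)\le0.$$

Divide by $\theta$ and let $\theta\to0$. $\square$
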